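\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\fu}{\mathfrak u}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\bd}{{\boldsymbol d}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bi}{{\boldsymbol i}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bT}{{\boldsymbol T}}
\newcommand{\bg}{{\boldsymbol\gamma}}
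\newcommand{\bD}{{\boldsymbol\Delta}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Exact Convergence Exponent of Kernel Cubature\\
on a Randomly Shifted, Tent-Transformed Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equally weighted tent-transformed rank-1 lattice rules integrate smooth
non-periodic functions with order almost two. We determine what $n$ such
nodes achieve when the lattice is shifted before the transform and the
weights are optimized for the Sobolev space of dominating mixed smoothness
$\alpha\in\{3,4,\dots\}$. For prime $n$ and a random generating vector and
shift, the worst-case error is $\mathcal O(n^{-\beta+\varepsilon})$ with any
prescribed probability below one, where
$\beta=\min\{\alpha,\,2(\alpha+2)/3\}$. In every dimension $s\ge2$, no choice
of generating vector, shift and weights gives a larger exponent. A single
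such lattice therefore attains the optimal exponent exactly up to smoothness
four. For each order below $\beta$, the constant is independent of the
dimension under an explicit summability condition on product coordinate
weights. We also give one regularized weight vector that is almost optimal
for smoothness two and four simultaneously.
\end{abstract}

\section{Introduction}

We consider the approximation of an integral over the unit cube by a
weighted sum,
\[
 If=\int_{[0,1]^s}f(\bx)\rd\bx\;\approx\;
 Q_\bT^\bw f=\sum_{i=0}^{n-1}w_if(\bt_i),
\]
where $f$ is not periodic and lies in the Sobolev space $\cH^\alpha_{s,\bg}$
of dominating mixed smoothness $\alpha$. No rule with $n$ nodes has a
worst-case error of smaller order than $n^{-\alpha}$. Higher order digital
nets and interlaced polynomial lattice rules come arbitrarily close to this
order \cite{Dick,Goda}. Rank-1 lattice rules do so for periodic integrands
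\cite{DKP}. For non-periodic integrands, the tent transform gives order almost
two with dimension-independent constants \cite{Hick,DNP,GSY}. The classical
routes to higher order are periodization, which may fail in high dimensions
\cite{KSW}, and symmetrization, which needs exponentially many points in $s$
and has been analyzed on subspaces of $\cH^\alpha_{s,\bg}$ \cite{DNP,GSY}.

Kaarnioja, Klebanov, Schillings and Suzuki \cite{KKSS} proposed to keep the
lattice points and to replace the equal weights by the weights $\bw^*$ that
minimize the worst-case error. They call this \emph{kernel cubature}; the
same weights are used in Bayesian cubature \cite{Briol}. They proved that the
rate doubles for $s=1$ and left the rates for $s\ge2$ open. In their last
experiment \cite[Section~4.3]{KKSS}, a two-dimensional lattice is shifted and
tent-transformed, the weights are optimized for smoothness two, and the error
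for smoothness four is seen to decay faster than $n^{-2}$. The purpose of the
shift there is to keep the nodes distinct.

We determine the exact convergence exponent of kernel cubature on node sets
of this type. For $s\ge2$ it is
\begin{equation}\label{eq:beta}
 \beta(\alpha)=\min\Bigl\{\alpha,\ \frac{2(\alpha+2)}3\Bigr\}.
\end{equation}
In particular, reweighting doubles the order from two to four. The shift is
essential for this: without it, no weights give more than order three for
$\alpha=4$.

The reason is that the tent-transformed integrand is real and even, so its
Fourier coefficients are real. With a shift, each aliasing relation yields
two real equations, and only \emph{triples} of aliased frequencies are
harmful. There are two obstacles to using this. The coefficients decay only
quadratically, however smooth $f$ is. Moreover, the second equation contains
small divisors $\sin(2\pi\bh\cdot\bD)$. We express the slowly decaying part of
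each coefficient through coefficients of lower frequency and combine this
with the aliasing relations in one contraction inequality. The sines are kept
inside the unknowns, so that we divide by them only once.

Several ingredients have precedents. Cai, Dick and Goda \cite{CDG} and Du and
Dick \cite{DD} separate aliased frequencies by polylogarithmically many
shifts, for approximation in Korobov and cosine spaces. The first obstacle
does not arise in those spaces. Recovering boundary terms from Fourier
coefficients is the idea of Eckhoff's method \cite{Eck,Adcock}, and we combine
it with Smolyak's telescoping sum \cite{Smolyak}. Our lower bound develops the
two-frequency fooling functions used for lattice sampling in \cite{BKUV}.
Lattice rules with modified weights at the vertices of the cube are studied
in \cite{NC}.

\medskip\noindent\textbf{Contributions.}
The upper bounds below are for product coordinate weights, prime $n$, and a
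uniformly random generating vector and shift. They hold with any prescribed
probability below one, and they bound the deterministic worst-case error of
the rule that is drawn.
\begin{enumerate}
\item For every integer $\alpha\ge3$ and every $s$, kernel cubature attains
every order below $\beta(\alpha)$ (Theorem~\ref{thm:upper}).
\item The constant is independent of $s$ if the coordinate weights decay fast
enough. For $\alpha\in\{3,4\}$ and an order $a\in(2,\alpha)$, it suffices that
$\sum_j\gamma_j^\sigma<\infty$ for some $0<\sigma<1/a-1/4$
(Proposition~\ref{prop:main} and Lemma~\ref{lem:triples}).
\item For $s\ge2$, the exponent $\beta(\alpha)$ cannot be improved by any
generating vector, shift or cubature weights (Theorem~\ref{thm:lower}).
\item One regularized kernel rule has order almost two for smoothness two and
order almost four for smoothness four, and its weights satisfy
$\sum_i|w_i|=\mathcal O(n^\varepsilon)$ (Theorem~\ref{thm:both}). For fixed
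$s$, the weights optimized for smoothness two alone attain every order below
$7/3$ on smoother integrands (Corollary~\ref{cor:mis}). This establishes, for
random lattices, the acceleration observed in \cite{KKSS}.
\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} states and
proves the upper and lower bounds. Section~\ref{sec:same} treats rules that
use the same weights in two spaces, and Section~\ref{sec:concl} lists open
questions.

\section{Preliminaries and Notation}\label{sec:prelim}

All integrands are real-valued. For $\bk\in\Z^s$ we write
$\fu(\bk)=\{j:k_j\ne0\}$ and $\br{\bk}=\prod_j\max(1,|k_j|)$, and we use the
same bracket for integers. For a sequence $(b_j)$ we put
$b_\fu=\prod_{j\in\fu}b_j$. The letter $C$ denotes constants that may change
from line to line. For each $\lambda>1$ there is $C_0\ge1$ with
\begin{equation}\label{eq:conv}
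 \sum_{y\in\Z}\br{x-y}^{-\lambda}\br{y}^{-\lambda}\le C_0\br{x}^{-\lambda},
 \qquad x\in\Z,
\end{equation}
because one of $\br{y}$ and $\br{x-y}$ is at least $\br{x}/2$.

\subsection{Sobolev Spaces and Kernel Cubature}

Let $\alpha\in\mathbb N$ and let $\gamma_1,\dots,\gamma_s>0$ be coordinate
weights. The space $\cH^\alpha_{s,\bg}$, with norm $\|\cdot\|_{\alpha,\bg}$, is
the Hilbert tensor product of $s$ copies of $H^\alpha(0,1)$. The $j$th copy
has the squared norm
\[
 \Bigl(\int_0^1g\Bigr)^2+\gamma_j^{-1}|g|_\alpha^2,\qquad
 |g|_\alpha^2=\sum_{\tau=1}^{\alpha-1}\Bigl(\int_0^1g^{(\tau)}\Bigr)^2
 +\int_0^1\bigl(g^{(\alpha)}\bigr)^2 .
\]
This is the space used in \cite{GSY,KKSS}, with product weights. By
Poincar\'e's inequality, $|g|_\alpha$ is equivalent to
$\|g'\|_{H^{\alpha-1}}$. We often use that the norm of a tensor product of
functionals or operators between Hilbert spaces is the product of their
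norms.

The reproducing kernel $K^\alpha_{s,\bg}$ is given by Bernoulli polynomials
\cite[Section~2.4]{GSY}, and $I$ is represented by the constant function one.
With the Gram matrix
$\cK^\alpha_\bT=(K^\alpha_{s,\bg}(\bt_i,\bt_{i'}))_{i,i'}$, the worst-case error
satisfies
\begin{equation}\label{eq:wce}
 e(Q_\bT^\bw,\cH^\alpha_{s,\bg})^2
 :=\sup_{\|f\|_{\alpha,\bg}\le1}|If-Q_\bT^\bw f|^2
 =1-2\,\mathbf 1^\top\bw+\bw^\top\cK^\alpha_\bT\bw .
\end{equation}
Kernel cubature uses a solution $\bw^*$ of $\cK^\alpha_\bT\bw^*=\mathbf 1$. Its
error is the distance from the constant function one to
$V_\bT=\operatorname{span}\{K^\alpha_{s,\bg}(\bt_i,\cdot)\}$. Since
$V_\bT^\perp$ consists of the functions that vanish on $\bT$, this error is
\begin{equation}\label{eq:dual}
 e_\alpha:=\min_{\bw\in\R^n} e(Q_\bT^\bw,\cH^\alpha_{s,\bg})
 =\sup\{|If|:\ \|f\|_{\alpha,\bg}\le1,\ f|_\bT=0\}.
\end{equation}
This remains true if some nodes coincide.

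\subsection{Lattice Points, the Tent Transform and Aliasing}

Let $\phi(y)=1-|2y-1|$ and let $\{\cdot\}$ denote the fractional part, both
applied componentwise. For $\bz\in\Z^s$ and $\bD\in[0,1]^s$, the node set
$\bT$ consists of
\[
 \bt_i=\phi\bigl(\{i\bz/n+\bD\}\bigr),\qquad i=0,\dots,n-1 .
\]
We speak of a \emph{random lattice} if $n$ is prime and
$\bz\in\{1,\dots,n-1\}^s$ and $\bD\in[0,1]^s$ are independent and uniformly
distributed. The dual lattice is
$\Lambda=\{\bh\in\Z^s:\bh\cdot\bz\equiv0\bmod n\}$, and
$\Lambda'=\Lambda\setminus\{\bzero\}$.

For $f\in\cH^1_{s,\bg}$ and $\bk\in\Z^s$, define the real numbers
\[
 c_\bk=c_\bk(f)=\int_{[0,1]^s}f(\bx)\prod_{j=1}^s\cos(\pi k_jx_j)\rd\bx .
\]
Then $c_\bzero=If$, and Parseval's identity gives (cf.\ \cite{DNP})
\begin{equation}\label{eq:parseval}
 \|f\|_{L^2}^2=\sum_{\bk\in\Z^s}c_\bk^2,\qquad
 \|f\|_{1,\bg}^2=\sum_{\bk\in\Z^s}c_\bk^2\prod_{j\in\fu(\bk)}
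 \frac{\pi^2k_j^2}{\gamma_j}.
\end{equation}
Hence $f(\phi(\{\by\}))=\sum_\bk c_\bk e^{2\pi\ri\bk\cdot\by}$ converges
absolutely. Averaging over the lattice yields
\begin{equation}\label{eq:alias}
 \sum_{\bh\in\Lambda}c_{\bd+\bh}\,e^{2\pi\ri\bh\cdot\bD}
 =\frac1n\sum_{i=0}^{n-1}f(\bt_i)\,e^{-2\pi\ri\bd\cdot(i\bz/n+\bD)},
 \qquad\bd\in\Z^s .
\end{equation}
If $f$ vanishes on $\bT$, the triangle inequality and the imaginary part give
\begin{equation}\label{eq:two}
 |c_\bd|\le\sum_{\bh\in\Lambda'}|c_{\bd+\bh}|,\qquad
 \sum_{\bh\in\Lambda'}c_{\bd+\bh}\sin(2\pi\bh\cdot\bD)=0,\qquad\bd\in\Z^s .
\end{equation}
The second relation is void for $\bD=\bzero$.

\section{Theoretical Considerations}\label{sec:theory}

For $\alpha\le2$, equal weights already attain the optimal exponent
\cite{DNP,GSY}. Our main results concern $\alpha\ge3$.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge3$ be an integer, $0<\sigma\le1/(2\alpha)$ and
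$\sum_{j=1}^s\gamma_j^\sigma\le\Gamma$. Let $\delta\in(0,1)$ and
\[
 a<\begin{cases}
 \min\bigl\{\alpha,\ 4/(1+4\sigma)\bigr\}&\text{if }\alpha\in\{3,4\},\\[2pt]
 4/(1+\alpha\sigma)+\tfrac23(\alpha-4)&\text{if }\alpha\ge5 .
 \end{cases}
\]
Then a random lattice satisfies $e_\alpha\le Cn^{-a}$ with probability at
least $1-\delta$, where $C$ depends only on $\alpha,\sigma,\Gamma,a,\delta$.
In particular, for fixed $s$ and arbitrary $\bg$, the bound holds for every
$a<\beta(\alpha)$, with $C$ depending on $\alpha,s,\bg,a,\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $s\ge2$ and $\alpha\in\mathbb N$. There is $c>0$, depending only on
$\alpha,\gamma_1,\gamma_2$, such that $e_\alpha\ge c\,n^{-\beta(\alpha)}$ for
all $n\in\mathbb N$, $\bz\in\Z^s$ and $\bD\in[0,1]^s$.
\end{theorem}

Sections~\ref{sec:triples}--\ref{sec:four} prove Theorem~\ref{thm:upper} for
$\alpha\in\{3,4\}$, which is the main step. Section~\ref{sec:higher} deduces
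the remaining cases, and Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower}.

\subsection{Aliased Pairs and Triples}\label{sec:triples}

Let $1<\lambda<2$ and $b_j\in(0,1]$ with $\sum_jb_j\le\Gamma$. Put
\[
 \rho(\bk)=\prod_{j=1}^s\rho_j(k_j),\qquad
 \rho_j(0)=1,\qquad\rho_j(x)=b_j|x|^{-\lambda}\quad(x\ne0),
\]
so that $\sum_\bk\rho(\bk)\le e^{2\zeta(\lambda)\Gamma}$. We measure the
quality of $\bz$ by
\[
 S_2=\sum_{\bd\in\Z^s}\sum_{\bh\in\Lambda'}\rho(\bd)\rho(\bd+\bh),\qquad
 S_3=\sum_{\bd\in\Z^s}\sum_{\substack{\bh,\bh'\in\Lambda'\\ \bh\ne\bh'}}
 \rho(\bd)\rho(\bd+\bh)\rho(\bd+\bh').
\]
Three collinear frequencies can alias with probability of order $1/n$. We
therefore estimate the mean of $S_3^{1/2}$ rather than that of $S_3$.

\begin{lemma}\label{lem:triples}
A random lattice satisfies $\E[S_2+S_3^{1/2}]\le C/n$, where $C$ depends only
on $\lambda$ and $\Gamma$.
\end{lemma}

\begin{proof}
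Define $\tilde\rho$ like $\rho$, with $C_1b_j$ in place of $b_j$, where
$C_1=C_1(\lambda)\ge C_0$ is sufficiently large. Let
$P=\sum_{\bh\in\Lambda'}\tilde\rho(\bh)$. A vector outside $n\Z^s$ lies in
$\Lambda$ with probability at most $1/(n-1)$, and
$\tilde\rho(n\bh)\le\tilde\rho(\bh)/n$ for $\bh\ne\bzero$. Thus $\E P\le C/n$.
We have $(\rho_j*\rho_j)(0)\le1+Cb_j$, and \eqref{eq:conv} gives
$(\rho_j*\rho_j)(x)\le\tilde\rho_j(x)$ for $x\ne0$. Hence $S_2\le CP$.

For $(x,y)\in\Z^2$, let $g^+$ and $g^-$ be the largest and the smallest of
$|x|,|y|,|x-y|$. Put $\omega_j(0,0)=1$, and
$\omega_j(x,y)=C_1\rho_j(g^+)\rho_j(g^-)$ otherwise. Among the integers
$m,m+x,m+y$, the largest modulus is at least $g^+/2$ and the second largest is
at least $g^-/2$. Bounding the two corresponding factors and summing the
third over $m$, we get
\[
 \sum_{m\in\Z}\rho_j(m)\rho_j(m+x)\rho_j(m+y)\le\omega_j(x,y),
 \qquad(x,y)\ne(0,0).
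\]
For $(x,y)=(0,0)$ the sum is at most $1+Cb_j$. Therefore
\begin{equation}\label{eq:S3}
 S_3\le C\sum_{\bh,\bh'\in\Lambda',\ \bh\ne\bh'}\Omega(\bh,\bh'),\qquad
 \Omega(\bh,\bh')=\prod_{j=1}^s\omega_j(h_j,h_j').
\end{equation}

Regard $(\bh,\bh')$ as a triangle with distinct vertices $\bzero,\bh,\bh'$.
Translating another vertex to the origin changes neither $\Omega$ nor the
group generated by the edges. Call a vertex \emph{central in coordinate $j$}
if it belongs to a pair of vertices whose $j$th coordinates are closest. In
each coordinate, at least two vertices are central. If $\bzero$ is central in
coordinate $j$, then
\begin{equation}\label{eq:central}
 \omega_j(h_j,h_j')\le\tilde\rho_j(h_j)\tilde\rho_j(h_j').
\end{equation}
It follows that $\sum_{x,y}\omega_j(x,y)\le1+Cb_j$, so the sum of $\Omega$ over
$\Z^s\times\Z^s$ is at most $C$. We cover the triangles in \eqref{eq:S3} by
four families.

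\emph{(a) The vertices are collinear in $\R^s$.} The middle vertex is central
in every coordinate. By \eqref{eq:central}, this family contributes at most
$3P^2$.

\emph{(b) The pair $(\bh,\bh')$ has rank two modulo $n$.} Both vectors lie in
$\Lambda$ with probability at most $(n-1)^{-2}$. The expected contribution is
at most $Cn^{-2}$.

\emph{(c) The rank modulo $n$ is zero.} Since the vertices are distinct, at
least two of the $2s$ gaps $g^\pm$ are nonzero. Thus
$\Omega(\bh,\bh')\le n^{-2}\Omega(\bh/n,\bh'/n)$, and the contribution is at
most $Cn^{-2}$.

\emph{(d) The rank modulo $n$ is one, and the vertices are not collinear.}
Both vectors lie in $\Lambda$ with probability at most $1/(n-1)$. For some
$i<j$, the minor $h_ih_j'-h_jh_i'$ is a nonzero multiple of $n$. Some vertex is
central in both coordinates $i$ and $j$. At the cost of a factor three, we
take it to be $\bzero$. Neither $(h_i,h_i')$ nor $(h_j,h_j')$ is zero, so
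\[
 \omega_i(h_i,h_i')\,\omega_j(h_j,h_j')\le Cb_ib_j
 \bigl(\br{h_i}\br{h_j'}\bigr)^{-\lambda}
 \bigl(\br{h_j}\br{h_i'}\bigr)^{-\lambda}.
\]
With $\lambda'=(1+\lambda)/2$, the divisor bound gives
$\sum_{xy=m}(\br{x}\br{y})^{-\lambda}\le C\br{m}^{-\lambda'}$ for all $m\in\Z$.
By \eqref{eq:conv}, the sum of $\Omega$ over all integer triangles of this
family is at most
\[
 C\sum_{i<j}b_ib_j\sum_{r\ne0}\sum_{m\in\Z}
 \br{m}^{-\lambda'}\br{m+rn}^{-\lambda'}\le C/n .
\]
The expected contribution is again at most $Cn^{-2}$.

Altogether $S_3\le C(P^2+Y)$ with $Y\ge0$ and $\E Y\le Cn^{-2}$. Taking square
roots and applying Jensen's inequality completes the proof.
\end{proof}

\begin{remark}
For $s=2$, some vertex is always central in both coordinates. Hence
$S_2+S_3^{1/2}\le CP$ for all $n$ and $\bz$. Our upper bounds use $\bz$ only
through $S_2$ and $S_3$. For $s=2$ they therefore also hold, with a random
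shift, for every family of lattices such that $P=\mathcal O(1/n)$ for each
$\lambda>1$. The Fibonacci lattices are an example.
\end{remark}

\subsection{Cosine Coefficients and the Boundary}\label{sec:boundary}

In this subsection and the next, we assume
\begin{equation}\label{eq:standing}
 \alpha\in\{3,4\},\qquad2<a<\alpha,\qquad0<\sigma<\frac1a-\frac14,\qquad
 \sum_{j=1}^s\gamma_j^\sigma\le\Gamma ,
\end{equation}
and all constants depend only on $\alpha,a,\sigma,\Gamma$. Let
$p=2/a\in(\frac12,1)$. For $a'\in(a,\alpha)$ and $\eta\in(0,1)$, put
\[
 \lambda=1+\eta,\qquad\mu=2p-1-\lambda\eta,\qquad q=p(a'-2)/\mu .
\]
We fix $a'$ close to $a$, and then $\eta$ small, such that
\begin{equation}\label{eq:param}
 \mu>\eta,\qquad pa'-\eta(\lambda+q)\ge2\lambda,\qquad
 \frac p{2\sigma}-\eta-q>2 .
\end{equation}
This is possible because $2p>1$ and $pa'>2$, and because the last inequality
reduces to $\sigma<1/a-1/4$ for $a'=a$ and $\eta=0$.

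Define $\rho$ with this $\lambda$ and with $b_j=\min(1,\gamma_j^\sigma)$, so
that $\gamma_j\le Cb_j^{1/\sigma}$. For fixed $C$ and $\varepsilon>0$, at most
$\Gamma C^{1/\varepsilon}$ of the numbers $Cb_j^\varepsilon$ exceed one. Thus
$C^{|\fu|}b_\fu^\varepsilon$ is bounded uniformly in $\fu$ and $s$. By
\eqref{eq:param}, for every $C$ there is therefore a constant $C'$ with
\begin{equation}\label{eq:absorb}
 C^{|\fu|}\gamma_\fu^{p/2}b_\fu^{-\eta-q}\le C'b_\fu^2\qquad
 \text{for all }\fu .
\end{equation}

For $m\in\mathbb N$, let $L_mg=m^2\int_0^1g(x)\cos(\pi mx)\rd x$. Two
integrations by parts give
\[
 \pi^2L_mg=(-1)^mg'(1)-g'(0)-\int_0^1g''(x)\cos(\pi mx)\rd x .
\]
For $\tau\in\{2,3,4\}$, another $\tau-2$ integrations by parts bound the last
integral by $Cm^{2-\tau}|g|_\tau$. The boundary term depends only on the parity
of $m$. Hence
\begin{equation}\label{eq:L}
 |L_mg|\le C|g|_\tau,\qquad
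 |L_mg-L_{m'}g|\le C(m')^{2-\tau}|g|_\tau
 \quad\text{if }m'\le m,\ m'\equiv m\bmod2 .
\end{equation}
We work with the quantities
\[
 v_\bk(f)=\rho(\bk)^{-\eta}|c_\bk(f)|^p .
\]
The first bound in \eqref{eq:L} gives
$|c_\bk|\le C^{|\fu|}\gamma_\fu^{1/2}\br{\bk}^{-2}\|f\|_{\tau,\bg}$, where
$\fu=\fu(\bk)$. Together with \eqref{eq:absorb} and $\mu>\eta$, this yields
\begin{equation}\label{eq:crude}
 v_\bk(f)\le C\rho(\bk)\,\|f\|_{\tau,\bg}^p,\qquad\tau\in\{2,3,4\}.
\end{equation}
The next lemma improves $\rho(\bk)$ to $\rho(\bk)^2$, up to a term that is
contractive with respect to \emph{every translate} of $\rho$.

\begin{lemma}\label{lem:boundary}
There is $\kappa\colon\Z^s\times\Z^s\to[0,\infty)$ such that
\begin{equation}\label{eq:kappa}
 \sum_{\bk\in\Z^s}\kappa(\bk,\bl)\rho(\bk-\bh)\le\tfrac14\rho(\bl-\bh)
 \qquad\text{for all }\bl,\bh\in\Z^s,
\end{equation}
and such that every $f$ with $\|f\|_{\alpha,\bg}\le1$ satisfies
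\begin{equation}\label{eq:rec}
 v_\bk(f)\le\sum_{\bl\in\Z^s}\kappa(\bk,\bl)v_\bl(f)+C\rho(\bk)^2
 \qquad\text{for all }\bk\in\Z^s .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa(\bk,\bl)=\frac14C_0^{-|\fu|}b_\fu\br{\bk-\bl}^{-\lambda}$ if
$\fu(\bk)=\fu(\bl)=\fu$, and $\kappa(\bk,\bl)=0$ if the supports differ. Since
$b_j\br{x}^{-\lambda}\le\rho_j(x)\le\br{x}^{-\lambda}$, applying
\eqref{eq:conv} in each coordinate $j\in\fu(\bl)$ gives \eqref{eq:kappa}.

For $\bk=\bzero$, \eqref{eq:rec} holds because $|If|\le1$. Let $\bk\ne\bzero$
and $\fu=\fu(\bk)$, and define $\theta\in(0,1)$ by
\begin{equation}\label{eq:theta}
 \theta^\mu=\tfrac14(8C_0)^{-|\fu|}b_\fu\br{\bk}^{-\eta}.
\end{equation}

\emph{Step 1: a random telescoping sum.}
Partition $\mathbb N$ into the blocks $\mathcal B_0=\{1,2\}$ and
$\mathcal B_i=\{2^i+1,\dots,2^{i+1}\}$, $i\ge1$. For $j\in\fu$, let
$|k_j|\in\mathcal B_{J_j}$ and put $m_{j,J_j}=|k_j|$. For $0\le i<J_j$, choose
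$m_{j,i}$ independently and uniformly among the elements of $\mathcal B_i$ that
have the parity of $k_j$. Each value $m$ is then chosen with probability at
most $4/m$. Put
\[
 D_{j,0}=L_{m_{j,0}},\qquad
 D_{j,i}=L_{m_{j,i}}-L_{m_{j,i-1}}\quad(1\le i\le J_j).
\]
Since $m_{j,i}/4\le m_{j,i-1}<m_{j,i}$, \eqref{eq:L} gives
$|D_{j,i}g|\le Cm_{j,i}^{2-\alpha}|g|_\alpha$.

For $\bi\in\prod_{j\in\fu}\{0,\dots,J_j\}$, let $D_\bi$ be the functional that
applies $D_{j,i_j}$ in each variable $j\in\fu$ and integrates over the other
variables. Let $\bl^\bi$ be the vector with support $\fu$ and entries
$\operatorname{sign}(k_j)\,m_{j,i_j}$. Then
\[
 \br{\bk}^2c_\bk=\sum_\bi D_\bi f,\qquad
 |D_\bi f|\le C^{|\fu|}\gamma_\fu^{1/2}\br{\bl^\bi}^{2-\alpha}.
\]
Let $\mathcal A=\{\bi:\br{\bl^\bi}\le\theta\br{\bk}\}$, a downward closed and
possibly empty set. For $\bi\in\mathcal A$, expand $D_\bi f$ into terms
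$\pm\br{\bl^{\bi'}}^2c_{\bl^{\bi'}}$ with $\bi'\in\mathcal A$. Each $\bi'$ occurs
for at most $2^{|\fu|}$ indices $\bi$. For $\bi\notin\mathcal A$ we have
$\br{\bl^\bi}^{2-\alpha}\le(\theta\br{\bk})^{2-a'}\br{\bl^\bi}^{a'-\alpha}$.
Moreover $\sum_\bi\br{\bl^\bi}^{a'-\alpha}\le C^{|\fu|}$, because
$m_{j,i}\ge2^i$. For every outcome of the random choices, we obtain
\begin{equation}\label{eq:tele}
 |c_\bk|\le2^{|\fu|}\sum_{\bi\in\mathcal A}
 \Bigl(\frac{\br{\bl^\bi}}{\br{\bk}}\Bigr)^2|c_{\bl^\bi}|+R_\bk,\qquad
 R_\bk=C^{|\fu|}\gamma_\fu^{1/2}\br{\bk}^{-a'}\theta^{2-a'}.
\end{equation}

\emph{Step 2: averaging the $p$th power.}
Let $\mathcal L$ be the set of vectors $\bl$ with support $\fu$ such that
$0<l_j/k_j\le1$ for $j\in\fu$ and $\br{\bl}\le\theta\br{\bk}$. Only such vectors
occur in \eqref{eq:tele}, and each occurs at most once. The probability that
$\bl$ occurs is at most
\[
 \prod_{j:\,l_j\ne k_j}\frac4{|l_j|}
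 \le4^{|\fu|}\frac{\br{\bk}}{\br{\bl}}\prod_{j:\,l_j\ne k_j}\frac1{|k_j|}
 \le4^{|\fu|}\frac{\br{\bk}}{\br{\bl}}\,\frac1{\br{\bk-\bl}} .
\]
Raise \eqref{eq:tele} to the power $p$, use the subadditivity of
$x\mapsto x^p$, and then take expectations. This gives
\[
 |c_\bk|^p\le8^{|\fu|}\sum_{\bl\in\mathcal L}
 \Bigl(\frac{\br{\bl}}{\br{\bk}}\Bigr)^{2p-1}\frac{|c_\bl|^p}{\br{\bk-\bl}}
 +R_\bk^p .
\]
Now multiply by $\rho(\bk)^{-\eta}$. For $\bl\in\mathcal L$ we have
$\rho(\bk)^{-\eta}=(\br{\bk}/\br{\bl})^{\lambda\eta}\rho(\bl)^{-\eta}$ and
$\br{\bk-\bl}\le\br{\bk}$. By \eqref{eq:theta}, the coefficient of $v_\bl(f)$ is
at most
\[
 8^{|\fu|}\theta^\mu\br{\bk}^\eta\br{\bk-\bl}^{-\lambda}=\kappa(\bk,\bl).
\]
Finally, $\theta^{p(2-a')}=(\theta^\mu)^{-q}$. Hence \eqref{eq:param} and
\eqref{eq:absorb} give
\[
 \rho(\bk)^{-\eta}R_\bk^p\le C^{|\fu|}\gamma_\fu^{p/2}b_\fu^{-\eta-q}
 \br{\bk}^{-pa'+\eta(\lambda+q)}\le Cb_\fu^2\br{\bk}^{-2\lambda}
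 =C\rho(\bk)^2 .\qedhere
\]
\end{proof}

\subsection{From Order Two to Order Four in Arbitrary Dimension}
\label{sec:four}

\begin{proposition}\label{prop:main}
Assume \eqref{eq:standing}, and let $\rho$ be as in
Section~\ref{sec:boundary}. For all $n\in\mathbb N$ and $\bz\in\Z^s$, a
uniformly distributed shift satisfies
\[
 \E_\bD\bigl[e_\alpha^{2/a}\bigr]\le C\,S_3 .
\]
\end{proposition}

\begin{proof}
For $\bh\in\Lambda'$ and $\bd\in\Z^s$, let
\[
 U(\bh,\bd)=\sup_{(\bD,f)}|\sin(2\pi\bh\cdot\bD)|^p\,v_{\bd+\bh}(f),\qquad
 W=\sum_{\bh\in\Lambda'}\sum_{\bd\in\Z^s}\rho(\bd)\,U(\bh,\bd).
\]
The supremum is over all shifts $\bD$ and all $f$ with $\|f\|_{\alpha,\bg}\le1$
that vanish on the corresponding node set. Thus $U$ and $W$ do not depend on
the shift. By \eqref{eq:crude}, $W\le CS_2<\infty$. We show that $W\le CS_3$.

Call $(\bh,\bd)$ \emph{isolated} if
\[
 \rho(\bd+\bh')<4^{-1/\eta}\rho(\bd+\bh)\qquad
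 \text{for all }\bh'\in\Lambda'\setminus\{\bh\}.
\]
For each $\bd$, at most one $\bh$ has this property. The second relation in
\eqref{eq:two} gives
\[
 |\sin(2\pi\bh\cdot\bD)\,c_{\bd+\bh}|^p\le
 \sum_{\bh'\in\Lambda'\setminus\{\bh\}}
 |\sin(2\pi\bh'\cdot\bD)\,c_{\bd+\bh'}|^p .
\]
For an isolated pair, we multiply by
$\rho(\bd+\bh)^{-\eta}\le\frac14\rho(\bd+\bh')^{-\eta}$ and take suprema:
\begin{equation}\label{eq:iso}
 U(\bh,\bd)\le\tfrac14\sum_{\bh'\in\Lambda'}U(\bh',\bd).
\end{equation}
Hence the isolated pairs contribute at most $W/4$ to $W$.

For the other pairs, we multiply \eqref{eq:rec}, with $\bk=\bd+\bh$, by
$|\sin(2\pi\bh\cdot\bD)|^p\le1$. This gives
\[
 U(\bh,\bd)\le\sum_{\bl\in\Z^s}\kappa(\bd+\bh,\bl)\,U(\bh,\bl-\bh)
 +C\rho(\bd+\bh)^2 .
\]
By \eqref{eq:kappa}, the first term contributes to $W$ at most
\[
 \sum_{\bh\in\Lambda'}\sum_\bl U(\bh,\bl-\bh)
 \sum_\bk\kappa(\bk,\bl)\rho(\bk-\bh)\le W/4 .
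\]
If $(\bh,\bd)$ is not isolated, then
$\rho(\bd+\bh)\le4^{1/\eta}\rho(\bd+\bh')$ for some
$\bh'\in\Lambda'\setminus\{\bh\}$. Therefore
\begin{equation}\label{eq:noniso}
 \sum_{(\bh,\bd)\text{ not isolated}}\rho(\bd)\rho(\bd+\bh)^2\le4^{1/\eta}S_3 .
\end{equation}
Altogether $W\le W/2+CS_3$. Since $W$ is finite, $W\le CS_3$.

By \eqref{eq:dual}, the first relation in \eqref{eq:two} with $\bd=\bzero$, and
$\rho\le1$, almost every shift satisfies
\[
 e_\alpha^p\le\sum_{\bh\in\Lambda'}|\sin(2\pi\bh\cdot\bD)|^{-p}\,U(\bh,\bzero).
\]
For $\bh\ne\bzero$, the number $\bh\cdot\bD$ is uniformly distributed modulo
one. Since $p<1$, each factor $|\sin(2\pi\bh\cdot\bD)|^{-p}$ has the same finite
mean. As $\rho(\bzero)=1$, we conclude that
$\E_\bD[e_\alpha^p]\le CW\le CS_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\alpha\in\{3,4\}$]
Since $4/(1+4\sigma)>2$, we may assume $a>2$, and then \eqref{eq:standing}
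holds. Jensen's inequality, Proposition~\ref{prop:main} and
Lemma~\ref{lem:triples} give
$\E[e_\alpha^{1/a}]\le C\,\E[S_3^{1/2}]\le C/n$. By Markov's inequality,
$e_\alpha\le(C/(\delta n))^a$ with probability at least $1-\delta$. The
statement for fixed $s$ follows by taking $\sigma$ small.
\end{proof}

\subsection{Higher Smoothness}\label{sec:higher}

Each further degree of smoothness gains $2/3$ in the exponent. This follows
from a sampling inequality and interpolation.

\begin{lemma}\label{lem:sampling}
Let $\sum_j\gamma_j^{1/2}\le\Gamma$, $\varepsilon>0$ and $\delta\in(0,1)$. For a
random lattice, with probability at least $1-\delta$, all $f\in\cH^1_{s,\bg}$
that vanish on $\bT$ satisfy
\[
 \|f\|_{L^2}\le Cn^{-2/3+\varepsilon}\|f\|_{1,\bg},
\]
where $C$ depends only on $\Gamma,\varepsilon,\delta$.
\end{lemma}

\begin{proof}
Define $\rho$ with $b_j=\min(1,\gamma_j^{1/2})$ and some $\lambda\in(1,2)$.
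By \eqref{eq:parseval} and $\prod_j\max(1,\gamma_j^{1/2})\le e^\Gamma$, we have
$\sum_\bk\rho(\bk)^{-2/\lambda}c_\bk^2\le C\|f\|_{1,\bg}^2$. Put
$R=n^{1-1/\lambda}S_3^{1/\lambda}$.

Enumerate a coset of $\Lambda$ as $\bk_1,\bk_2,\dots$ so that
$x_i=\rho(\bk_i)^{1/\lambda}$ is nonincreasing. For this coset, let
\[
 X^2=\sum_{i\ge3}x_i^2,\quad A=x_1x_2X,\quad
 y=|\sin(2\pi(\bk_2-\bk_1)\cdot\bD)|,\quad
 E^2=\sum_{i\ge1}x_i^{-2}c_{\bk_i}^2 .
\]
Counting triples among the first $i$ elements gives
$i(i-1)(i-2)x_i^{3\lambda}\le S_3$. Since $\lambda<2$, it follows that
$X\le CS_3^{1/(3\lambda)}\le CR^{1/3}$. Also
$A^\lambda\le\rho(\bk_1)\rho(\bk_2)\sum_{i\ge3}\rho(\bk_i)$. There are at most $n$
cosets, so H\"older's inequality shows that the sum of $A$ over all cosets is
at most $R$.

For fixed $\bz$ and any $r>0$, the event $y<r$ has probability at most $r$.
With probability at least $1-\delta/2$, all cosets therefore satisfy
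$y\ge\delta A/(2R)$. Assume this. By the Cauchy--Schwarz inequality,
$\sum_{i\ge3}|c_{\bk_i}|\le XE$. The two relations \eqref{eq:two} with
$\bd=\bk_1$, together with $|c_{\bk_2}|\le x_2E$, give
\[
 |c_{\bk_2}|\le\min(x_2,X/y)\,E\le(A/y)^{1/3}E\le(2R/\delta)^{1/3}E,\qquad
 |c_{\bk_1}|\le|c_{\bk_2}|+XE .
\]
Thus $\sum_ic_{\bk_i}^2\le CR^{2/3}E^2$. Summing over the cosets yields
$\|f\|_{L^2}\le CR^{1/3}\|f\|_{1,\bg}$. By Lemma~\ref{lem:triples},
$R^{1/3}\le Cn^{1/3-1/\lambda}$ with probability at least $1-\delta/2$. It
remains to take $\lambda$ close to one.
\end{proof}

To transfer this inequality to stronger norms, fix an integer $\alpha\ge2$.
On functions of mean zero, $|\cdot|_\alpha$ is equivalent to the $H^\alpha$
norm, and $H^\alpha(0,1)$ embeds compactly into $L^2(0,1)$. Hence there are an
orthonormal basis $\chi_0=1,\chi_1,\chi_2,\dots$ of $L^2(0,1)$ and numbers
$\nu_m>0$ with $|g|_\alpha^2=\sum_{m\ge1}\nu_m^{2\alpha}(g,\chi_m)_{L^2}^2$. We
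use the identity $[H^\alpha,L^2]_{1-\tau/\alpha}=H^\tau$, which holds with
equivalent norms \cite[Chapter~1, Section~9]{LM}. It passes to functions of
mean zero, because the projection onto them is bounded on both spaces. For
such $g$ and real $\tau\in[0,\alpha]$, it gives
\begin{equation}\label{eq:interp}
 \|g\|_{H^\tau}^2\le C\sum_{m\ge1}\nu_m^{2\tau}(g,\chi_m)_{L^2}^2 .
\end{equation}
Define
\[
 N_\tau(f)^2=\sum_{m_1,\dots,m_s\ge0}
 (f,\chi_{m_1}\otimes\dots\otimes\chi_{m_s})_{L^2}^2
 \prod_{j:\,m_j\ne0}\bigl(\nu_{m_j}^2\gamma_j^{-1/\alpha}\bigr)^\tau .
\]
Then $N_0(f)=\|f\|_{L^2}$ and $N_\alpha(f)=\|f\|_{\alpha,\bg}$. For a suitable
$C_2=C_2(\alpha)$ and all integers $1\le\tau\le\alpha$,
\begin{equation}\label{eq:embed}
 \|f\|_{\tau,\bg^{(\tau)}}\le N_\tau(f),\qquad\text{where }
 \gamma_j^{(\tau)}=C_2\gamma_j^{\tau/\alpha}.
\end{equation}
Indeed, this holds for $s=1$ by \eqref{eq:interp}, and a tensor product of
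contractions is a contraction.

\begin{lemma}\label{lem:scale}
Let $\sum_j\gamma_j^{1/(2\alpha)}\le\Gamma$, $\varepsilon>0$ and
$\delta\in(0,1)$. For a random lattice, with probability at least $1-\delta$,
all $f\in\cH^\alpha_{s,\bg}$ that vanish on $\bT$ satisfy
\[
 N_\tau(f)\le\bigl(Cn^{-2/3+\varepsilon}\bigr)^{\alpha-\tau}\|f\|_{\alpha,\bg},
 \qquad0\le\tau<\alpha,
\]
where $C$ depends only on $\alpha,\Gamma,\varepsilon,\delta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sampling} with the weights $\bg^{(1)}$, together with
\eqref{eq:embed}, gives $N_0(f)\le Cn^{-2/3+\varepsilon}N_1(f)$. For $f\ne0$,
the function $\tau\mapsto\log N_\tau(f)$ is convex by H\"older's inequality.
Its mean slope on $[\tau,\alpha]$ is therefore at least its mean slope on
$[0,1]$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\alpha\ge5$]
Let $\sigma'=\alpha\sigma/4\le1/8$. Then
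$\sum_j(\gamma_j^{(4)})^{\sigma'}\le C$, and also
$\sum_j\gamma_j^{1/(2\alpha)}\le C$. Apply the case of smoothness four, with the
weights $\bg^{(4)}$ and an order $a_4<4/(1+\alpha\sigma)$, and apply
Lemma~\ref{lem:scale}, each with $\delta/2$ in place of $\delta$. With
probability at least $1-\delta$, every $f$ that vanishes on $\bT$ satisfies
\[
 |If|\le Cn^{-a_4}\|f\|_{4,\bg^{(4)}}\le Cn^{-a_4}N_4(f)
 \le Cn^{-a_4-(2/3-\varepsilon)(\alpha-4)}\|f\|_{\alpha,\bg}.
\]
The claim follows from \eqref{eq:dual}. For fixed $s$ we take $\sigma$ small
and note that $4+\frac23(\alpha-4)=\beta(\alpha)$.
\end{proof}

\begin{remark}
The same argument, started from the classical second-order bound, gives only
the exponent $2+\frac23(\alpha-2)$, which is $10/3$ for $\alpha=4$. The sharp
exponent comes from Proposition~\ref{prop:main}.
\end{remark}

\subsection{The Lower Bound}\label{sec:lower}

We construct functions that vanish on $\bT$ and multiply them by the
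polynomial $\psi(x)=\pi^2\bigl(\frac12(1-x)^2-\frac16\bigr)$. It satisfies
\begin{equation}\label{eq:psi}
 \int_0^1\psi(x)\rd x=0,\qquad
 \int_0^1\psi(x)\cos(\pi kx)\rd x=k^{-2}\quad(k\in\Z\setminus\{0\}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $e_\alpha\ge cn^{-\alpha}$ is classical and holds for any $n$ nodes.
One splits the range of $x_1$ into $2n$ equal intervals and places bumps of
height $n^{-\alpha}$ on $n$ intervals whose interiors contain no first
coordinate of a node. It remains to show that
$e_\alpha\ge cn^{-2(\alpha+2)/3}$.

We use \eqref{eq:dual} with functions of $x_1$ and $x_2$ only, so we may assume
$s=2$. If $g$ is even and $2$-periodic in each variable, then
$g(\bt_i)=g(2(i\bz/n+\bD))$.

\emph{Case 1: some $\bh\in\Lambda'$ has $\br{\bh}\le8n^{2/3}$.} Let
\[
 f(\bx)=\prod_{\epsilon_1,\epsilon_2\in\{-1,1\}}
 \bigl(1-\cos(\pi\epsilon_1h_1x_1+\pi\epsilon_2h_2x_2-2\pi\bh\cdot\bD)\bigr).
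\]
This function is even and $2$-periodic in each variable. The factor with
$\epsilon_1=\epsilon_2=1$ vanishes at $2(i\bz/n+\bD)$, so $f|_\bT=0$. The
logarithm of each factor has mean $-\log2$ over $[-1,1]^2$, so Jensen's
inequality gives $If\ge1/16$. Since $\|f\|_{\alpha,\bg}\le C\br{\bh}^\alpha$, we
obtain $e_\alpha\ge cn^{-2\alpha/3}$, which suffices.

\emph{Case 2: all $\bh\in\Lambda'$ have $\br{\bh}>8n^{2/3}$.} By the pigeonhole
principle, $\Lambda'$ contains vectors $(M,m)$ and $(m',M')$ with
$|m|,|m'|\le n^{1/3}$ and $|M|,|M'|\le n^{2/3}$. The assumption of this case
forces $m,m'\ne0$ and $|M|,|M'|>8n^{1/3}$. Write
\[
 X=\pi m'x_1,\qquad X'=\pi Mx_1,\qquad Y=\pi mx_2,\qquad Y'=\pi M'x_2,
\]
and consider
\begin{align*}
 g(\bx)=\xi_0\cos X\cos Y&+\xi_1\cos X\cos X'+\xi_2\sin X\sin X'\\
 &+\xi_3\cos Y\cos Y'+\xi_4\sin Y\sin Y' .
\end{align*}
This function is even and $2$-periodic in each variable. At the points
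$\bx=2(i\bz/n+\bD)$ we have $X'\equiv\vartheta-Y$ and $Y'\equiv\vartheta'-X$
modulo $2\pi$, where $\vartheta$ and $\vartheta'$ do not depend on $i$. Put
$A=\cos\vartheta$, $B=\sin\vartheta$, $A'=\cos\vartheta'$ and
$B'=\sin\vartheta'$. At these points, expand $g$ in the four products of
$\cos X$ or $\sin X$ with $\cos Y$ or $\sin Y$. This shows that $g|_\bT=0$
whenever
\begin{equation}\label{eq:system}
 \xi_0+A\xi_1+A'\xi_3=0,\quad B\xi_1+B'\xi_4=0,\quad
 B\xi_2+B'\xi_3=0,\quad A\xi_2+A'\xi_4=0 .
\end{equation}
One solution is
\[
 (\xi_0,\dots,\xi_4)=\bigl(B'^2-B^2,\ -AB'^2,\ -A'BB',\ A'B^2,\ ABB'\bigr).
\]
Since $2|BB'|\le B^2+B'^2$, it satisfies $|\xi_2|\le|\xi_3|+|\xi_0|/2$ and
$|\xi_4|\le|\xi_1|+|\xi_0|/2$. If $B^2\ne B'^2$, we can rescale it so that
\[
 \max(|\xi_0|,|\xi_1|,|\xi_3|)=1,\qquad|\xi_2|,|\xi_4|\le2 .
\]
The pairs $(\vartheta,\vartheta')$ with $B^2\ne B'^2$ are dense. By
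compactness, \eqref{eq:system} has such a normalized solution for every pair.
Fix one. The first term of $g$ has $|mm'|\le n^{2/3}$, and each of the other
terms depends on one variable only. Thus all derivatives of $g$ of order at
most $\alpha$ in each variable are bounded by $Cn^{2\alpha/3}$.

If $|\xi_0|=1$, let $f=\psi(x_1)\psi(x_2)g$. By \eqref{eq:psi},
$|If|=(mm')^{-2}\ge n^{-4/3}$. If $|\xi_1|=1$, let $f=\psi(x_1)g$. Only the
terms with $\xi_1$ and $\xi_2$ contribute to $If$, and $|m'|\le|M|/8$ gives
\[
 |If|=\Bigl|\frac{\xi_1+\xi_2}{2(M-m')^2}+\frac{\xi_1-\xi_2}{2(M+m')^2}\Bigr|
 =\frac{|\xi_1(M^2+m'^2)+2\xi_2Mm'|}{(M^2-m'^2)^2}
 \ge\frac1{2M^2}\ge\frac{n^{-4/3}}2 .
\]
The case $|\xi_3|=1$ is symmetric. In each case $f|_\bT=0$ and
$\|f\|_{\alpha,\bg}\le Cn^{2\alpha/3}$, so $e_\alpha\ge cn^{-(2\alpha+4)/3}$.
\end{proof}

\begin{remark}
Both the shift and the transform are needed for order four when $s\ge2$. As
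in \cite{BKUV}, choose $(h_1,h_2,0,\dots,0)\in\Lambda'$ with
$|h_1|,|h_2|\le\sqrt n$, and assume by symmetry that $h_1\ne0$. For
$\bD=\bzero$, the function $\psi(x_1)(\cos(\pi h_1x_1)-\cos(\pi h_2x_2))$
vanishes on $\bT$ and gives $e_\alpha\ge cn^{-(\alpha+2)/2}$. On the shifted
lattice without the transform, the function
\[
 (x_1-\tfrac12)\bigl(\sin(2\pi h_1x_1)+\sin(2\pi(h_2x_2-\bh\cdot\bD))\bigr)
\]
vanishes and gives the lower bound $cn^{-(\alpha+1)/2}$. For $\alpha=4$, these
exponents are $3$ and $5/2$.
\end{remark}

\section{One Set of Weights for Spaces of Different Smoothness}
\label{sec:same}

So far the weights have been optimized for the space in which the error is
measured. We now give a single stable rule that is almost optimal for
smoothness two and doubles its rate for smoothness four.

\begin{theorem}\label{thm:both}
Assume \eqref{eq:standing} with $\alpha=4$ and $a=4-\varepsilon$, and let
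$\delta\in(0,1)$. For a random lattice, let $\bw$ solve
\begin{equation}\label{eq:reg}
 \bigl(\cK^4_\bT+n^{-4}\cK^2_\bT+n^{-7}\mathrm{Id}\bigr)\bw
 =(1+n^{-4})\mathbf 1 .
\end{equation}
With probability at least $1-\delta$,
\[
 e(Q_\bT^\bw,\cH^2_{s,\bg})\le Cn^{-2+\varepsilon},\qquad
 e(Q_\bT^\bw,\cH^4_{s,\bg})\le Cn^{-4+\varepsilon},\qquad
 \sum_{i=0}^{n-1}|w_i|\le Cn^\varepsilon ,
\]
where $C$ depends only on $\varepsilon,\sigma,\Gamma,\delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:wce}, the solution of \eqref{eq:reg} minimizes
\[
 J(\bw)^2=e(Q_\bT^\bw,\cH^4_{s,\bg})^2
 +n^{-4}e(Q_\bT^\bw,\cH^2_{s,\bg})^2+n^{-7}\sum_iw_i^2 .
\]
All three claims follow if the minimum $J^*$ of $J$ is at most $Cn^{-a}$.

Equip $\cH^4_{s,\bg}\times\cH^2_{s,\bg}\times\R^n$ with the squared norm
$\|f\|_{4,\bg}^2+n^4\|g\|_{2,\bg}^2+n^7\sum_iy_i^2$. Then $J(\bw)$ is the norm of
the functional
\[
 (f,g,\by)\mapsto I(f+g)-\sum_iw_i\bigl((f+g)(\bt_i)-y_i\bigr).
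\]
As in \eqref{eq:dual}, $J^*$ is the norm of $I(f+g)$ on the subspace where
$y_i=(f+g)(\bt_i)$ for all $i$. Hence $J^*$ is at most the supremum of
$|I(f+g)|$ over all $f,g$ with
\begin{equation}\label{eq:adm}
 \|f\|_{4,\bg}\le1,\qquad\|g\|_{2,\bg}\le n^{-2},\qquad
 \frac1n\sum_i|(f+g)(\bt_i)|\le n^{-4}.
\end{equation}

We repeat the proof of Proposition~\ref{prop:main} with two changes. First,
$U(\bh,\bd)$ is now the supremum of
$|\sin(2\pi\bh\cdot\bD)|^pv_{\bd+\bh}(f)$ over all $(\bD,f,g)$ that satisfy
\eqref{eq:adm}. Second, an isolated pair is also required to satisfy
$\rho(\bd+\bh)\ge1/n$.

The second change adds at most $S_2/n$ to the right-hand side of
\eqref{eq:noniso}. The rest of the estimate for non-isolated pairs is
unchanged, since it uses only $\|f\|_{4,\bg}\le1$. For isolated pairs, we take
the imaginary part of \eqref{eq:alias} for $f+g$. Its right-hand side has
modulus at most $n^{-4}$, and $v_\bk(g)\le Cn^{-2p}\rho(\bk)$ by
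\eqref{eq:crude}. So \eqref{eq:iso} becomes
\[
 U(\bh,\bd)\le\tfrac14\sum_{\bh'\in\Lambda'}U(\bh',\bd)
 +Cn^{-2p}\sum_{\bh'\in\Lambda'}\rho(\bd+\bh')+n^{\eta-4p}.
\]
Since $2p>1+\eta$ by \eqref{eq:param}, we obtain $W\le C(S_3+S_2/n+n^{-2})$.
Finally, \eqref{eq:alias} with $\bd=\bzero$ gives
\[
 (J^*)^p\le\sum_{\bh\in\Lambda'}|\sin(2\pi\bh\cdot\bD)|^{-p}U(\bh,\bzero)
 +Cn^{-2p}S_2+n^{-4p}.
\]
Thus $\E_\bD[(J^*)^p]\le C(S_3+S_2/n+n^{-2})$. Jensen's inequality and
Lemma~\ref{lem:triples} yield $\E[(J^*)^{1/a}]\le C/n$, and Markov's inequality
completes the proof.
\end{proof}

The experiment in \cite[Section~4.3]{KKSS} uses the weights $\bw^*$ optimized
for smoothness two alone. For these weights,
\cite[Proposition~1]{KKSS} states that
\begin{equation}\label{eq:gain}
 |If-Q_\bT^{\bw^*}f|\le e_2\,\operatorname{dist}_{\cH^2_{s,\bg}}(f,V_\bT),
\end{equation}
and a rate for the distance is left open there. Lemma~\ref{lem:scale}
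provides one.

\begin{corollary}\label{cor:mis}
Fix $s$, $\bg$, $\varepsilon>0$ and $\delta\in(0,1)$. Let $\bw^*$ and $V_\bT$
belong to the kernel $K^2_{s,\bg}$. For a random lattice, with probability at
least $1-\delta$, all $f\in\cH^3_{s,\bg}$ satisfy
\[
 \operatorname{dist}_{\cH^2_{s,\bg}}(f,V_\bT)
 \le Cn^{-1/3+\varepsilon}\|f\|_{3,\bg},\qquad
 |If-Q_\bT^{\bw^*}f|\le Cn^{-7/3+\varepsilon}\|f\|_{3,\bg},
\]
where $C$ depends only on $s,\bg,\varepsilon,\delta$.
\end{corollary}

\begin{proof}
The distance is the supremum of $\langle f,g\rangle_{2,\bg}$ over all $g$ with
$\|g\|_{2,\bg}\le1$ and $g|_\bT=0$. For $s=1$, we have
$\int_0^1f''g''=[f''g']_0^1-\int_0^1f'''g'$. For $3/2<\tau<2$, this gives
\[
 |\langle f,g\rangle_{2,\bg}|\le C\|f\|_{H^3}\|g\|_{C^1}
 \le C\|f\|_{H^3}\|g\|_{H^\tau}.
\]
By \eqref{eq:interp} with $\alpha=2$ and by tensorization,
$|\langle f,g\rangle_{2,\bg}|\le C\|f\|_{3,\bg}N_\tau(g)$ in dimension $s$.
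Lemma~\ref{lem:scale}, with $\tau$ close to $3/2$, gives the first bound.

Next define $\rho$ with $b_j=1$ and $\lambda$ close to one. By
\eqref{eq:dual}, \eqref{eq:two} and \eqref{eq:L},
$e_2\le C\sum_{\bh\in\Lambda'}\br{\bh}^{-2}\le CS_2^{2/\lambda}$. By
Lemma~\ref{lem:triples}, $e_2\le Cn^{-2+\varepsilon}$ with probability at least
$1-\delta$. After halving $\varepsilon$ and $\delta$, the second bound follows
from \eqref{eq:gain}.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For $s\ge2$, kernel cubature on one shifted, tent-transformed rank-1 lattice
has the best possible exponent $\min\{\alpha,2(\alpha+2)/3\}$, and a random
lattice of prime size attains it up to an arbitrarily small loss. Reweighting
thus raises the order from almost two to almost four without additional
function values. Smoothness four is the largest for which these node sets
reach the optimal exponent.

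Several questions remain open. Our condition for dimension independence,
$\sigma<1/a-1/4$, becomes more restrictive as $a$ approaches four. It is
stronger than what interlaced polynomial lattice rules require, and we do not
know whether it can be weakened. We have not treated product-and-order
dependent coordinate weights, nor a component-by-component construction based
on $S_3$. We do not claim that the exponent $7/3$ in Corollary~\ref{cor:mis}
is sharp. Finally, it would be of interest to determine the exponent when
several shifts of the same lattice are pooled into one kernel rule.

\end{document}
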